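# On trajectory length and finite-time and fixed-time consensus over switching undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the consensus theorem of Gómez-Gutiérrez et al. (2020). In that theorem, first-order agents on a switching undirected graph apply a continuous, sign-preserving function to the sum of their neighbor errors. The proof sorts the states and bounds the length of the trajectory by one recursive inequality. The length always grows sublinearly in time, which gives asymptotic consensus under uniform joint connectivity. Under the homogeneity conditions of the original theorem, with a nonzero leading term, the length is at most a constant times the initial spread. This gives finite-time or fixed-time consensus once the graph has been connected for an explicit total time. A separate argument treats digraphs that are rooted on regularly recurring intervals. Examples show that the joint-connectivity statement fails for digraphs, and that a corollary of the original paper is false without homogeneity conditions.

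**Keywords:** finite-time consensus, fixed-time consensus, dynamic networks, joint connectivity, trajectory length

## 1. Introduction

A consensus protocol drives a group of agents to a common value using only the differences between neighboring states. Linear protocols do so asymptotically, even when the communication graph changes (Olfati-Saber & Murray, 2004; Moreau, 2004). Non-Lipschitz protocols can do so in finite time (Wang & Xiao, 2010). If they also grow superlinearly, the convergence time can be bounded independently of the initial state.

When the nonlinearity is applied to each edge, the squared distance to consensus is typically a Lyapunov function for all undirected graphs at once. It is cheaper to apply the nonlinearity once per node, to the sum of the errors, but then the natural quadratic Lyapunov function depends on the graph. For such protocols, Wei et al. (2017) proved asymptotic consensus on static digraphs. The switching theory of Lin et al. (2007) requires locally Lipschitz vector fields, which excludes finite-time convergence.

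Regarding switching graphs, Gómez-Gutiérrez et al. (2020), cited below as [GG], stated asymptotic, finite-time and fixed-time results for continuous node-wise protocols. Their argument combines a differentiability analysis of the spread $\max_i x_i-\min_i x_i$, LaSalle's principle, a common Lyapunov function theorem, and stability theorems for homogeneous systems. Aldana-López et al. (2019a, 2019b) treated further protocols under switching among connected graphs, with similar tools.

On the other hand, Hendrickx and Tsitsiklis (2013), extending Blondel et al. (2010), proved convergence of cut-balanced systems by sorting the states and forming weighted partial sums. That is the closest earlier method, and the ideas of sorting and of summing over a cut are taken from it. Their theorem does not apply here. The effective weights $a_{ij}f(e_i)/e_i$ of a node-wise protocol need not be cut-balanced, since $f(s)/s$ may be unbounded.

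### 1.1 Paper contribution

The theorem of [GG], recalled as Theorem 5, is proved here from one observation. On an undirected graph, an agent can move up only while a higher agent moves down. Since each sorted state has bounded net displacement, induction on the rank bounds the total distance traveled. Disagreement across an edge forces motion, so the disagreement must vanish.

The proof occupies Section 3, with the elementary Lemma 4 translating the hypotheses. It uses no invariance principle, no stability theorem for homogeneous or switched systems, and no separate static case. It needs neither uniqueness of solutions nor a finite family of graphs, and it replaces the dwell time by integral conditions. It also gives a settling-time bound, which [GG] does not. As in the theorems of [GG], the nonlinearity is continuous throughout.

Section 2 fixes the model and states the theorem, and Section 3 proves it. Section 4, which is not needed for that proof, discusses digraphs and gives counterexamples. Section 5 concludes.

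## 2. Preliminaries

### 2.1 Graph Theory

The vertices are $1,\dots,n$, with $n\ge2$. A weight $a_{ij}>0$ represents an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. The graph is undirected if $a_{ij}=a_{ji}$. An undirected graph is connected exactly when every nonempty proper vertex set is joined by an edge to its complement.

**Definition 1.** A *dynamic network* is given by measurable weights $a_{ij}(t)$, $t\ge0$, and constants $0<a\le b$, such that every nonzero weight is at least $a$ and $\sum_j a_{ij}(t)\le b$ for all $i$ and $t$. Except where Section 4 says otherwise, the graphs are undirected.

This includes the model of [GG, Definition 12], which switches among finitely many undirected graphs with a dwell time $\tau_{\min}>0$. All references to [GG] use the numbering of the accepted manuscript.

**Definition 2.** The *connected time* $m(T)$ is the measure of the set of $t\in[0,T]$ at which the graph is connected. The network is *uniformly jointly connected* if there are $\tau,\tau_0>0$ with the following property. For every $t$ and every nonempty proper vertex set $S$, some edge joins $S$ to its complement during a subset of $[t,t+\tau]$ of measure at least $\tau_0$.

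### 2.2 Finite-time and Fixed-time Stability

The closed-loop system is
$$
\dot x_i=f(e_i),\qquad e_i=\sum_j a_{ij}(t)(x_j-x_i). \tag{1}
$$
Throughout, $f:\mathbb R\to\mathbb R$ is continuous and $sf(s)>0$ for $s\ne0$. For continuous $f$, this sign condition is equivalent to global asymptotic stability of $\dot s=-f(s)$, which is the assumption in [GG]. Solutions are locally absolutely continuous and satisfy (1) almost everywhere. They exist by Carathéodory's theorem, and all results apply to every solution. Write
$$
V(t)=\max_i x_i(t)-\min_i x_i(t),\qquad R=bV(0).
$$

**Definition 3.** Consensus is *asymptotic* if every state with equal coordinates is Lyapunov stable and every solution converges to such a state. It is *finite-time* if, in addition, every solution reaches its limit in finite time. It is *fixed-time* if that time has a bound independent of $x(0)$.

A function $h$ is homogeneous of degree $d$ if $h(\lambda s)=\lambda^{d+1}h(s)$ for all $\lambda>0$. The conditions of [GG], which come from Bhat and Bernstein (2005) and Andrieu et al. (2008), are the following.

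**(H1)** Near the origin, $f=f_1+\dots+f_k$, where the $f_i$ are homogeneous of degrees $d_1<\dots<d_k$, with $d_1<0$, and $f_1(1),f_1(-1)$ are not both zero.

**(H2)** For some $d_0<0<d_\infty$, the limits $f_0(s)=\lim_{\lambda\downarrow0}\lambda^{-d_0-1}f(\lambda s)$ and $f_\infty(s)=\lim_{\lambda\to\infty}\lambda^{-d_\infty-1}f(\lambda s)$ exist. Both $\dot s=-f_0(s)$ and $\dot s=-f_\infty(s)$ are globally asymptotically stable.

Condition (H1) contains both finite-time conditions of [GG]. That the leading term is nonzero is implicit there, since otherwise the linear protocol would qualify.

Replacing $x$ by $-x$ in (1) replaces $f(s)$ by $-f(-s)$. Under (H1), it may therefore be assumed that $f_1(-1)\neq0$.

**Lemma 4.** *Under (H1), normalized in this way, or under (H2), there are $0<p<1<q$ and $c_1,c_2>0$ such that, with $\phi(s)=s^p+s^q$,*
$$
f(s)\le c_2\phi(s),\qquad |f(-s)|\ge c_1\phi(s)\qquad(0\le s\le R). \tag{2}
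$$
*Under (H2), the constants do not depend on $R$.*

*Proof.* Under (H1), take $p=d_1+1$ and $q=2$. Then $f(\pm s)/s^p\to f_1(\pm1)$ as $s\downarrow0$. Since $f_1(-1)\ne0$ and $f(-s)\to0$, it follows that $p>0$. The ratios $|f(\pm s)|/\phi(s)$ are continuous and positive on $(0,R]$. They have finite limits at $0$, and the limit for the minus sign is positive. This gives (2).

Under (H2), take $p=d_0+1$ and $q=d_\infty+1$. The numbers $f_0(\pm1)$ and $f_\infty(\pm1)$ are nonzero by asymptotic stability, and $p>0$ as before. Both ratios now have finite positive limits at $0$ and at $\infty$. Hence they lie between positive constants on $(0,\infty)$. ∎

### 2.3 On finite-time and fixed-time consensus for node-wise protocols

The result to be proved is the following.

**Theorem 5** ([GG]). *Let (1) switch among finitely many undirected graphs.*

*(a) If all the graphs are connected, then under arbitrary switching consensus is asymptotic. It is finite-time under (H1) and fixed-time under (H2).*

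*(b) Suppose there is a dwell time and, for some $\tau$, the graphs active in any interval of length $\tau$ have a connected union. Then consensus is asymptotic.*

*(c) Suppose there is a dwell time and, for some $\tau$, a connected graph is active at some time in every interval of length $\tau$. Then consensus is finite-time under (H1) and fixed-time under (H2).*

Part (a) is Theorem 24 of [GG], and contains its static Theorems 20 and 21. Part (b) is Theorem 28. Part (c) is Corollary 30, with homogeneity conditions as announced at the start of Section 3 of [GG]. That corollary is printed without proof and without those conditions, and Example 15 shows that it is false in that form.

Table 1 compares the available arguments.

| Reference | Networks | Tools for the switching case |
|---|---|---|
| [GG] | connected; jointly connected | LaSalle, common Lyapunov function, homogeneity theorems |
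| Aldana-López et al. (2019a, Theorem 4) | connected | common Lyapunov function, bi-limit homogeneity |
| Aldana-López et al. (2019b, Theorem 5) | connected | LaSalle, common Lyapunov function, static quadratic estimate |
| This paper | connected; jointly connected | one inequality for the length |

*Table 1. Arguments for node-wise protocols on switching undirected graphs.*

The third argument adds up the activation times of a single graph in a static estimate. That step needs further justification, because the quadratic form of one graph may increase while another graph is active.

## 3. Main Result

Fix a solution of (1), and denote its speed and length by
$$
\|\dot x\|=\sum_i|\dot x_i|,\qquad L(t,T)=\int_t^T\|\dot x\|.
$$
First, $L$ is bounded from above with no connectivity assumption. Afterwards, each connectivity assumption is used to bound the motion from below.

### 3.1 The length of a trajectory

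Let $y_1(t)\ge\dots\ge y_n(t)$ be the sorted states, with ties broken by index. Let $\varepsilon_k(t)$ be the error $e_i(t)$ of the agent of rank $k$.

**Lemma 6.** *Each $y_k$ is locally absolutely continuous, and $\dot y_k=f(\varepsilon_k)$ almost everywhere. Moreover, $y_1$ is nonincreasing and $y_n$ is nondecreasing.*

*Proof.* Sorting is Lipschitz, which gives absolute continuity. A zero of $y_k-x_i$ at which the derivative exists and is nonzero is isolated, so there are only countably many such zeros. Hence $\dot y_k=\dot x_i$ almost everywhere on the set where $y_k=x_i$. Finally, $\varepsilon_1\le0\le\varepsilon_n$. ∎

Thus the intervals $[y_n(t),y_1(t)]$ are nested. Solutions extend to all $t\ge0$, the spread $V$ is nonincreasing, and $|e_i|\le R$. Consensus states are stable and are never left. To prove asymptotic consensus, it suffices to show that $V\to0$.

**Lemma 7.** *At every time:*

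*(i) if $\varepsilon_k>0$, then $\varepsilon_l\le-\varepsilon_k/n$ for some $l<k$;*

*(ii) if every state in $S$ exceeds every state outside $S$ by at least $g>0$, and an edge joins $S$ to its complement, then $e_i\le-ag/n$ for some $i$.*

*Proof.* By symmetry, the edges inside a vertex set $S$ cancel:
$$
\sum_{i\in S}e_i=-\sum_{i\in S,\ j\notin S}a_{ij}(x_i-x_j).
$$
If $S$ consists of the top $k$ agents, the right side is nonpositive, which gives (i). In case (ii), it is at most $-ag$. ∎

**Lemma 8.** *(i) $L(0,T)/T\to0$ as $T\to\infty$.*

*(ii) If (2) holds, then $V(t)+L(t,T)\le CV(t)$ for all $t\le T$, where $C=(2+2n^qc_2/c_1)^n$.*

*Proof.* Suppose that $\eta,K\ge0$ satisfy
$$
f(s)\le\eta+K|f(-r)|\qquad\text{for all } s,r\in(0,R] \text{ with } s\le nr. \tag{3}
$$
By Lemmas 6 and 7(i), the positive part of $\dot y_k$ satisfies $(\dot y_k)^+\le\eta+K\sum_{l<k}|\dot y_l|$ almost everywhere. Put $\ell_k=\int_t^T|\dot y_k|$, so that $L(t,T)=\sum_k\ell_k$. Since $|u|=2u^+-u$ and $y_k(t)-y_k(T)\le V(t)$,
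$$
\boxed{\ \ell_k\le V(t)+2\eta\,(T-t)+2K\sum_{l<k}\ell_l\ } \tag{4}
$$

(i) For every $\eta>0$, some $K$ satisfies (3). Indeed, $f(s)>\eta$ keeps $s$, and hence $r$, away from zero. Then $|f(-r)|$ has a positive lower bound, while $f(s)$ is bounded above.

Take $t=0$ and use induction on $k$. If $\ell_l/T\to0$ for all $l<k$, then (4) gives $\limsup\ell_k/T\le2\eta$ for every $\eta>0$. Hence $\ell_k/T\to0$.

(ii) Since $\phi$ is increasing and $\phi(nr)\le n^q\phi(r)$, condition (3) holds with $\eta=0$ and $K=n^qc_2/c_1$. Then (4) gives
$$
V(t)+\sum_{l\le k}\ell_l\le(2+2K)\Big(V(t)+\sum_{l<k}\ell_l\Big).
$$
Apply this for $k=1,\dots,n$. ∎

### 3.2 Consensus over networks that are connected for long enough

The remaining length serves as a Lyapunov function. Arc length was used in stability tests by Bhat and Bernstein (2010), and the final integration below is the standard one (Bhat & Bernstein, 2000; Polyakov, 2012).

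**Theorem 9.** *Consider an undirected dynamic network, and assume (2). Then $V(T)=0$ whenever*
$$
m(T)>T_*:=\frac{n^2C}{a\,c_1}\Big(\frac1{1-p}+\frac1{q-1}\Big).
$$

*Proof.* Suppose $V(T)>0$, and put $z(t)=V(T)+L(t,T)$ on $[0,T]$. Then $\dot z=-\|\dot x\|$, and $0<z\le CV$ by Lemma 8(ii).

The widest gap between consecutive sorted states is at least $V/n$. When the graph is connected, an edge crosses this gap. By Lemma 7(ii), some agent then has $e_i\le-aV/n^2\le-\theta z$, where $\theta=a/(n^2C)$. Thus $-\dot z\ge c_1\phi(\theta z)$ at almost every connected time, while $-\dot z\ge0$ almost everywhere. Therefore
$$
m(T)\le\int_0^T\frac{-\dot z}{c_1\phi(\theta z)}\,dt\le\frac1{c_1\theta}\int_0^\infty\frac{ds}{s^p+s^q}\le T_*. \qquad ∎
$$

### 3.3 Consensus over jointly connected networks

**Theorem 10.** *If an undirected dynamic network is uniformly jointly connected, then consensus is asymptotic.*

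*Proof.* Otherwise, there is $g>0$ with $V(t)\ge2ng$ for all $t$. Let $\mu>0$ be the minimum of $|f(-r)|$ over $ag/n\le r\le R$. Fix $t$, and let $S$ be the set of agents above the widest gap at time $t$. This gap is at least $2g$.

If $L(t,t+\tau)<g$, then the agents of $S$ stay at least $g$ above the others throughout $[t,t+\tau]$. An edge joins $S$ to its complement for a total time of at least $\tau_0$. At almost all of those times, $\|\dot x\|\ge\mu$ by Lemma 7(ii). In either case,
$$
L(t,t+\tau)\ge\min\{g,\mu\tau_0\}\qquad\text{for every } t.
$$
So the length grows at least linearly, contradicting Lemma 8(i). ∎

*Proof of Theorem 5.* In (a), the network is uniformly jointly connected and $m(T)=T$. Apply Theorem 10, Lemma 4 and Theorem 9. Under (H2), $T_*$ does not depend on $x(0)$.

For (b) and (c), put $\tau'=\tau+2\tau_{\min}$. Any graph active at some time in $[t+\tau_{\min},t+\tau_{\min}+\tau]$ is active on an interval of length $\tau_{\min}$ inside $[t,t+\tau']$. In (b), Definition 2 therefore holds with $\tau'$ and $\tau_{\min}$, and Theorem 10 applies. In (c), $m(T)\ge\tau_{\min}\lfloor T/\tau'\rfloor$, and Lemma 4 and Theorem 9 apply. ∎

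**Remark 11.** The bound $T_*$ is the same for all switching signals. It is conservative, since $C$ grows faster than exponentially in $n$.

## 4. Scope: Directed graphs and weaker hypotheses

### 4.1 Directed graphs

The model of [GG] is undirected, but its title mentions digraphs. For completeness, parts (a) and (c) of Theorem 5 are proved here for digraphs as well. Under (H1), this version requires both $f_1(1)$ and $f_1(-1)$ to be nonzero.

A digraph is *rooted* if some vertex has a path to every other vertex. Digraphs that are connected in the sense of [GG] are rooted. Lemma 6 does not use symmetry, so it remains valid. The nested thresholds below are in the spirit of Moreau (2004) and Lin et al. (2007).

**Proposition 12.** *Allow directed graphs. Suppose that every interval of length $\tau$ contains an interval of length $\tau_0>0$ throughout which the graph is rooted. Then consensus is asymptotic. If also*
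$$
c_1\phi(|s|)\le|f(s)|\le c_2\phi(|s|)\qquad(|s|\le R), \tag{5}
$$
*then consensus is reached within a time depending only on $n,a,b,p,q,c_1,c_2,\tau,\tau_0$.*

The proof of Lemma 4 gives (5) under (H1) when $f_1(1)f_1(-1)\ne0$. Under (H2), it gives (5) with constants independent of $R$.

*Proof.* Let $0<v\le V(t_0)$ and $\delta_n=v/2$. For $k<n$, put $r_k=a\delta_{k+1}/2$, and suppose that $\delta_k,\omega_k>0$ satisfy
$$
b\delta_k\le r_k,\qquad \omega_k|f(s)|\ge1\ \ (r_k\le|s|\le R),\qquad \omega_k|f(s)|\le\tfrac1{4n}\ \ (|s|\le b\delta_k). \tag{6}
$$
In particular, $\delta_1<\dots<\delta_n$. Put $D=4\sum_{k<n}\omega_k\delta_k$.

*Claim: if the graph is rooted on $[t_0,t_0+D]$, then $V(t_0+D)\le V(t_0)-\delta_1$.*

Let $z_k=y_1(t_0)-y_k\ge0$ and $z_k'=y_{n+1-k}-y_n(t_0)\ge0$, and define
$$
P=\sum_{k<n}\omega_k\big(\min\{z_k,\delta_k\}+\min\{z'_k,\delta_k\}\big)\in[0,D/2].
$$
Since $\varepsilon_k\le bz_k$ and $\varepsilon_{n+1-k}\ge-bz_k'$, each of the $2n-2$ terms has derivative at least $-1/(4n)$ almost everywhere.

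If the claim fails, then $z_1,z_1'<\delta_1$ throughout the interval. At a given time, let $k$ be maximal such that $z_l<\delta_l$ for all $l\le k$, and define $k'$ likewise from $z'$. The top $k$ and the bottom $k'$ agents form disjoint nonempty sets, because $\delta_l\le V(t_0)/2$. A given root lies outside one of them, say the top one. So an edge enters that set, at some rank $l\le k$, and
$$
\varepsilon_l\le bz_l-az_{k+1}\le b\delta_k-a\delta_{k+1}\le-r_k\le-r_l.
$$
The corresponding term of $P$ has derivative at least $1$. Hence $\dot P>1/2$ almost everywhere, which is impossible on an interval of length $D$. This proves the claim.

Suppose now that $V\ge v>0$ forever. For $k=n-1,\dots,1$, choose $\omega_k$ large and then $\delta_k$ small, so that (6) holds and $D\le\tau_0$. Then $V$ drops by at least $\delta_1$ in every interval of length $\tau$, a contradiction.

Under (5), take $v=V(t_0)$, $\delta_k=\kappa^{n-k}v/2$ and $\omega_k=1/(c_1\phi(r_k))$. Since $\phi(\beta s)\le\beta^p\phi(s)$ for $0<\beta\le1$, conditions (6) hold for all sufficiently small $\kappa$, independently of $v$. Moreover,
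$$
D=\frac{8\kappa}{ac_1}\sum_{k<n}\frac{r_k}{\phi(r_k)},\qquad \frac{r}{\phi(r)}\le\min\{r^{1-p},r^{1-q}\}\le1.
$$
Fix $\kappa$ so small that also $D\le\tau_0/2$ for every $v$.

Apply the claim repeatedly inside each rooted interval of length $\tau_0$, as long as the next step fits. Each step multiplies $V$ by at most $1-\kappa^{n-1}/2$, and each $r_k$ is a fixed multiple of $v$. Summing two geometric series, the total duration of all steps is at most a constant $B$. If $V>0$ at the end of such a rooted interval, the steps fill at least half of it. Hence $V=0$ by time $(2B/\tau_0+1)\tau$. ∎

### 4.2 Counterexamples

All edges in the following examples have unit weight.

**Example 13** (Theorem 5(b) fails for digraphs). Let $f(s)=\operatorname{sign}(s)\sqrt{|s|}$ and $x(0)=(1,0,0)$. Activate the single edges $1\to2$, $2\to1$, $3\to2$, $2\to3$ cyclically, for two time units each. Their union is strongly connected. Agent 2 moves from $0$ to $1$ in the first phase and returns to $0$ in the third. Nothing moves in the other two phases. Thus $V\equiv1$.

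**Example 14** (Joint connectivity does not give finite time). Start from $x_1>x_2=x_3$, and alternate the undirected edges $\{1,2\}$ and $\{2,3\}$ for one time unit each. The phases end alternately with $x_1\ge x_2>x_3$ and with $x_1>x_2\ge x_3$. So consensus is never reached, whatever $f$ is. Wang and Xiao (2010) give a similar example.

**Example 15** (Scalar fixed-time stability is not enough). As printed, Corollary 30 of [GG] assumes of the continuous function $f$ only that $\dot s=-f(s)$ is finite-time or fixed-time stable. This example refutes both versions, on a static path with four vertices.

For $k\ge2$, put $A_k=2^{-k}$, $\gamma_k=8^{-k}$ and $h_k=16^{-k}$. Call the points $A_k-jh_k$, for $0\le j\le J_k=8^k/4$, the *teeth* of stage $k$. They run from $A_k$ down to $3A_k/4$.

Start from $\sqrt s+s^2$ on $(0,\infty)$. Lower it on pairwise disjoint sets $U_k$, where $U_k$ is a small neighborhood, of measure at most $4h_k$, of the teeth and of $[A_k,A_k+2h_k]$. This can be done so that the result $f$ is locally Lipschitz on $(0,\infty)$ and

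- $f\ge\gamma_k$ on $U_k\cup[3A_k/4,\infty)$, with equality at the teeth of stage $k$;
- $f\le4\gamma_k$ on $[A_k,A_k+2h_k]$;
- $f\ge4\gamma_k$ on $[A_k+h_k,\infty)$.

The stages are compatible because $\gamma_{k-1}=8\gamma_k$. Extend $f$ to a continuous odd function. Since $\sum_k h_k/\gamma_k<\infty$, the integral $\int_0^\infty ds/f(s)$ is finite. Hence $\dot s=-f(s)$ is fixed-time stable.

On the path $1-2-3-4$, take a solution of the form $(x_1,x_2,-x_2,-x_1)$ starting at $(-2,-1,1,2)$. The errors $w=e_1$ and $u=e_2$ both start at $1$ and satisfy
$$
\dot w=f(u)-f(w),\qquad \dot u=f(w)-3f(u),\qquad \tfrac{d}{dt}(3w+u)=-2f(w).
$$
Suppose that consensus is reached, so that $u$ vanishes at some finite time. Fix $k$, write $J=J_k$, and let $t_j$ be the first time at which $u=A_k-jh_k$.

On $[0,t_J]$ we have $f(u)\ge\gamma_k=f(A_k)$, so $\dot w\ge f(A_k)-f(w)$. Since $f$ is Lipschitz near $A_k$, it follows that $w>A_k$ on this interval.

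At time $t_j$ we have $\dot u\le0$. Thus $f(w)\le3\gamma_k$, and so $w(t_j)<A_k+h_k$. On $[t_j,t_{j+1}]$, the quantity $3w+u$ decreases and $u\ge u(t_j)-h_k$. Hence $w\le A_k+2h_k$ there.

Consequently, $f(w)\le4\gamma_k$ throughout $[t_0,t_J]$. On this interval, $3w+u$ falls by at least $A_k/4-3h_k\ge A_k/8$, at a rate of at most $8\gamma_k$. Therefore $t_J-t_0\ge4^k/64$. This holds for every $k$, a contradiction.

## 5. Conclusions and Future Work

For continuous sign-preserving protocols on undirected networks, the consensus theorem of [GG] follows from the single estimate (4). With $\eta>0$, that estimate gives sublinear length, and hence asymptotic consensus under uniform joint connectivity. Under (H1) or (H2), one may take $\eta=0$. The length is then finite, and consensus is reached after an explicit amount of connected time.

Two questions are left for future work. The first is whether the settling-time bound can be made polynomial in $n$. The second is how to adapt the length estimate to discontinuous protocols, which are not treated here.

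## References

Aldana-López, R., Gómez-Gutiérrez, D., Defoort, M., Sánchez-Torres, J. D., & Muñoz-Vázquez, A. J. (2019a). A class of robust consensus algorithms with predefined-time convergence under switching topologies. *International Journal of Robust and Nonlinear Control*. arXiv:1812.07545.

Aldana-López, R., Gómez-Gutiérrez, D., Jiménez-Rodríguez, E., Sánchez-Torres, J. D., & Loukianov, A. G. (2019b). On predefined-time consensus protocols for dynamic networks. *Journal of the Franklin Institute*. arXiv:1910.08450.

Andrieu, V., Praly, L., & Astolfi, A. (2008). Homogeneous approximation, recursive observer design, and output feedback. *SIAM Journal on Control and Optimization, 47*(4).

Bhat, S. P., & Bernstein, D. S. (2000). Finite-time stability of continuous autonomous systems. *SIAM Journal on Control and Optimization, 38*(3).

Bhat, S. P., & Bernstein, D. S. (2005). Geometric homogeneity with applications to finite-time stability. *Mathematics of Control, Signals, and Systems, 17*.

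Bhat, S. P., & Bernstein, D. S. (2010). Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria. *Mathematics of Control, Signals, and Systems, 22*.

Blondel, V. D., Hendrickx, J. M., & Tsitsiklis, J. N. (2010). Continuous-time average-preserving opinion dynamics with opinion-dependent communications. *SIAM Journal on Control and Optimization, 48*(8).

[GG] Gómez-Gutiérrez, D., Vázquez, C. R., Čelikovský, S., Sánchez-Torres, J. D., & Ruiz-León, J. (2020). On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs. *International Journal of Control, 93*(9), 2120–2134. arXiv:1811.00111.

Hendrickx, J. M., & Tsitsiklis, J. N. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control, 58*(1). arXiv:1102.2361.

Lin, Z., Francis, B., & Maggiore, M. (2007). State agreement for continuous-time coupled nonlinear systems. *SIAM Journal on Control and Optimization, 46*(1), 288–307.

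Moreau, L. (2004). Stability of continuous-time distributed consensus algorithms. *Proceedings of the 43rd IEEE Conference on Decision and Control*.

Olfati-Saber, R., & Murray, R. M. (2004). Consensus problems in networks of agents with switching topology and time-delays. *IEEE Transactions on Automatic Control, 49*(9).

Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Transactions on Automatic Control, 57*(8).

Wang, L., & Xiao, F. (2010). Finite-time consensus problems for networks of dynamic agents. *IEEE Transactions on Automatic Control, 55*(4). arXiv:math/0701724.

Wei, J., Everts, A. R. F., Camlibel, M. K., & van der Schaft, A. J. (2017). Consensus dynamics with arbitrary sign-preserving nonlinearities. *Automatica, 83*. arXiv:1508.02080.
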